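# Confidence Intervals for Polynomial Functionals With Inflated Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars for a function of estimated parameters are usually obtained by linearization. This can fail where the gradient vanishes, or when the dimension or the degree is large, as in latent variable models and deep linear networks. Known remedies depend on the dimension, are restricted to quadratic or non-degenerate functionals, or give up efficiency. We propose the WIP interval, which adds to the Wald half-width the residual standard deviation of an inflated posterior. With Gaussian noise, WIP has at least its nominal coverage in finite samples, for every polynomial, in every dimension and at every parameter. Its calibration depends only on the confidence level. It matches the Wald interval to first order at regular points and shrinks at the optimal rate at singular points. We also show that the uninflated posterior lies exactly on the threshold of validity, and extend the method to heavy-tailed data with unknown covariance.

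## 1 INTRODUCTION

Many quantities that a learner wants to certify are polynomials in parameters that are easy to estimate. Latent variable models are learned by testing whether minors of a covariance matrix vanish (Silva et al., 2006). The value of a policy over a finite horizon is a polynomial in the transition probabilities. The output of a deep linear network is a polynomial in its weights. The dimension can exceed the sample size, the degree can be the horizon or the depth, and the gradient often vanishes at parameters of interest (Watanabe, 2009).

We start from the Gaussian shift model. The learner observes $Y\sim\mathcal N(\theta,\Sigma)$, where $\theta\in\mathbb R^d$ is unknown and $\Sigma$ is known. For the mean of $n$ observations, $\Sigma=\Sigma_0/n$. The target is $f(\theta)$, where $f$ is a known polynomial of degree $k$. We call $\theta$ *regular* if $\Sigma^{1/2}\nabla f(\theta)\neq0$, and *singular* otherwise.

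**Valid Inference.** An interval $J=J(Y)$ is *$\delta$-valid* if $\mathbb P_\theta(f(\theta)\notin J)\le\delta$ for all $\theta$. It also gives a level-$\delta$ test of $f(\theta)=0$. Work on singular hypotheses (Drton and Xiao, 2016; Dufour et al., 2013; Sturma et al., 2024) leaves open whether one procedure can meet the following three requirements.

1. It is $\delta$-valid, with a calibration that does not depend on the dimension or on $f$.
2. At regular points, it is as short as the Wald interval to first order.
3. At singular points, it shrinks at the optimal rate.

**Notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We set $z:=\Phi^{-1}(1-\delta/2)$ and write $\xi$ for a standard Gaussian vector. For a polynomial $g$, $\|\nabla^jg(y)\|_\Sigma$ is the Frobenius norm of the $j$-th derivative tensor of $x\mapsto g(y+\Sigma^{1/2}x)$ at $x=0$. The local behavior of $f$ is described by
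$$
w_j:=\frac{\|\nabla^jf(\theta)\|_\Sigma^2}{j!},\qquad \varepsilon(b)^2:=\sum_{j\ge2}b^jw_j .
$$
When $\Sigma=\Sigma_0/n$, $w_j$ is proportional to $n^{-j}$. The letter $C$ denotes universal constants, and $C_k$, $C_{d,k}$ depend only on their subscripts.

**Lower Bound.** A valid interval must often contain the values of $f$ at parameters that are hard to distinguish from $\theta$. This is the classical two-point bound (see Low, 1997).

**Lemma 1.** *Let $\delta\le1/4$ and $r:=\Phi^{-1}(1-\delta)$. Every $\delta$-valid interval satisfies*
$$
\mathbb E_\theta|J|\ge\frac14\sup_{\|x\|\le r}|f(\theta+\Sigma^{1/2}x)-f(\theta)|\qquad\text{for all }\theta .
$$

If $j\ge1$ is the first index with $w_j>0$, the right-hand side is of order $n^{-j/2}$. This is the rate in the third requirement.

### 1.1 Procedures

**Wald Intervals.** The interval $f(Y)\pm z\|\nabla f(Y)\|_\Sigma$ is asymptotically efficient at a fixed regular point, but it is not valid. For $f(\theta)=\|\theta\|^2$, $\Sigma=I_d$ and $\theta=0$, it covers only when $\|Y\|\le2z$, so its coverage vanishes as $d$ grows.

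**Projection Intervals.** The image under $f$ of a confidence ellipsoid for $\theta$ is valid. At regular points it is too long by a factor of order $\sqrt d$. Computing it requires optimizing $f$ over the ellipsoid.

**Posterior Intervals.** Under a flat prior, the posterior is $\mathcal N(Y,\Sigma)$, which is also the parametric bootstrap distribution. We show that no multiple of the posterior standard deviation is valid for all polynomials, even after debiasing. This changes once the covariance is inflated by any factor $c>1$.

### 1.2 Contributions

We propose WIP (Wald with an Inflated Posterior). To the best of our knowledge, it is the first procedure to meet all three requirements.

WIP uses the nominal quantile $z$ and an inflation of order $\log(1/\delta)$. It is $\delta$-valid with no error term and no condition on $d$, $k$, $\Sigma$ or $\theta$ (Theorem 1). It is efficient at regular points and rate-optimal at every point. On average over the local uncertainty in $\theta$, its length is optimal up to a factor that is free of the dimension (Theorem 2).

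We then determine how much inflation is needed. With inflation $c>1$, the worst-case probability of an error above $t$ posterior standard deviations is $t^{-(c-1)+o(1)}$. For $c\le1$ it does not tend to zero (Theorem 3). Finally, we treat unknown distributions with bounded kurtosis, with a coverage error that does not depend on the dimension (Theorem 4).

### 1.3 Related Work

Drton (2009), Drton and Xiao (2016) and Dufour et al. (2013) describe the non-standard limits of likelihood ratio and Wald statistics at singular points. The general conservative bounds for these limits grow with the dimension. Andrews and Mikusheva (2016) obtain finite-sample Gaussian tests from the curvature of the null set. Their critical values approach those of projection when the curvature is large.

The closest work in purpose is by Sturma et al. (2024) and Leung and Sturma (2024). They test polynomial constraints with incomplete U-statistics, whose added randomness restores approximate normality at singular points. With a number of kernel evaluations proportional to $n$, this randomness is of order $n^{-1/2}$, which rules out the second and third requirements.

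In high dimension, Robins and van der Vaart (2006) and Kim and Ramdas (2024) handle quadratic functionals, including degenerate ones. Koltchinskii and Zhilova (2021) obtain efficient normal approximations for smooth functionals when the linear term dominates. The HulC (Kuchibhotla et al., 2024) needs control of the median bias and is wider than the Wald interval.

The technique of inflating a Gaussian posterior until anti-concentration yields a frequentist guarantee comes from bandits. Agrawal and Goyal (2013) use it for regret. Wang and Zhu (2022) and Kone et al. (2025) use it to certify an answer with a prescribed error probability. Their bounds concern half-spaces and orthants, and their inflation grows with the dimension or the number of answers. Here it must depend on $\delta$ alone.

Our main inequality, Lemma 2, extends the hypercontractive inequality of Nelson (1973) to negative moments of weighted sums of derivatives. Its proof follows the interpolation of Neveu (1976), and it is related to the reverse inequality of Borell (1982). Such sums are called hypervariances by O'Donnell et al. (2020), whose bounds on them depend on the degree.

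## 2 WIP ALGORITHM

### 2.1 Debiased Posterior Draws

Let $\Delta_\Sigma g:=\operatorname{tr}(\Sigma\nabla^2g)$. For $t\in\mathbb R$, define $H_t:=\exp(t\Delta_\Sigma/2)$, which is a finite sum on polynomials. These operators satisfy $H_sH_t=H_{s+t}$ and commute with differentiation. For $t\ge0$, $H_tg(y)=\mathbb E\,g(y+\sqrt t\,\Sigma^{1/2}\xi)$.

In whitened coordinates, $H_{-t}$ maps monomials to Hermite polynomials. Applying it to the Taylor expansion of $g$ gives
$$
(H_{-t}g)(y+\sqrt t\,\Sigma^{1/2}\xi)=g(y)+\sqrt t\,\langle\nabla g(y),\Sigma^{1/2}\xi\rangle+\sum_{j\ge2}I_j,
\qquad \mathbb E I_j^2=\frac{t^j\|\nabla^jg(y)\|_\Sigma^2}{j!},\tag{1}
$$
where all the terms are orthogonal.

Given an inflation $c>0$, let
$$
F:=H_{-1}f,\qquad G:=H_{-1-c}f,\qquad \theta^*\mid Y\sim\mathcal N(Y,c\Sigma).
$$
The posterior mean of $G(\theta^*)$ is $F(Y)$, the classical unbiased estimator of $f(\theta)$ (Kolmogorov, 1950). If $f$ is affine in each of several blocks of coordinates and $\Sigma$ is block diagonal, then $F=G=f$.

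### 2.2 The Interval

The residual of a draw is $G(\theta^*)-F(Y)-\langle\nabla F(Y),\theta^*-Y\rangle$. By (1), its posterior variance is
$$
S_c^2:=\sum_{j\ge2}\frac{c^j\|\nabla^jF(Y)\|_\Sigma^2}{j!}.
$$

> **Algorithm 1: WIP**
>
> **Input:** $Y$, $\Sigma$, $f$, $\delta$ and an inflation $c$, by default $c=175(z+2)^2$.
>
> 1. Compute $F(Y)$, $\nabla F(Y)$ and $S_c$.
> 2. Set $W_c:=z\|\nabla F(Y)\|_\Sigma+S_c$.
> 3. Return $J_c:=[F(Y)-W_c,\ F(Y)+W_c]$.

**Computational Cost.** No optimization is needed. The formula for $S_c$ can be evaluated in $(d+1)^{O(k)}$ operations, and much faster for structured polynomials (Section 4).

One may also replace $S_c$ by twice the root mean square of $M$ sampled residuals. By hypercontractivity, a residual has fourth moment at most $9^kS_c^4$. The lower-tail bound for nonnegative variables then shows that this costs at most $\exp(-M/(4\cdot9^k))$ in coverage, in any dimension.

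### 2.3 Unknown Distributions

In the *block model*, there are $K$ independent samples. Sample $i$ consists of i.i.d. vectors $X_{i,1},\dots,X_{i,n}$, of arbitrary dimension, with unknown mean $\theta_i$ and unknown covariance $\Sigma_i$. We assume that, for some $\kappa\ge1$,
$$
\mathbb E\langle u,X_{i,1}-\theta_i\rangle^4\le\kappa\,(u^\top\Sigma_iu)^2\qquad\text{for all }u\text{ and }i.\tag{2}
$$
The target is $f(\theta_1,\dots,\theta_K)$, where $f$ is affine in each block. The vector $Y$ of sample means has covariance $\Sigma:=\operatorname{diag}(\Sigma_i/n)$. We run Algorithm 1 with $\widehat\Sigma:=\operatorname{diag}(\widehat\Sigma_i/n)$, where $\widehat\Sigma_i$ is the unbiased sample covariance.

This covers every polynomial $f$ of a single mean $\mu$. Split the data into $K=k$ folds, and use the symmetric multi-affine function $\tilde f$ with $\tilde f(\mu,\dots,\mu)=f(\mu)$. Each block gradient is $\nabla f(\mu)/k$, so $w_1$ is the Wald variance of the full sample. Splitting therefore costs nothing to first order.

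## 3 THEORETICAL GUARANTEES

Theorems 1 to 3 concern the Gaussian shift model.

**Validity.** The nominal quantile needs no correction.

**Theorem 1.** *Let $\delta\in(0,1)$ and $c\ge175(z+2)^2$. For every $d$, every $\Sigma$, every polynomial $f$ and every $\theta$,*
$$
\mathbb P_\theta(f(\theta)\notin J_c)\le\delta .
$$

**Expected Length.** The inflation multiplies only the terms of order two and higher.

**Theorem 2.** *For every $c\ge z^2$,*
$$
\mathbb E_\theta W_c\le z\|\nabla f(\theta)\|_\Sigma+2\varepsilon(1+c).\tag{3}
$$
*Now let $\delta\le1/4$ and $c=175(z+2)^2$, and let $J$ be any $\delta$-valid interval. Then*

**1)** *$\mathbb E_\theta|J_c|\le C_{d,k}\,\mathbb E_\theta|J|$ for every $\theta$;*

**2)** *$\mathbb E|J_c|\le C_k\log^{k/2}(1/\delta)\,\mathbb E|J|$ when $\theta\sim\mathcal N(\theta_0,\Sigma)$, for every $\theta_0$ and every $d$.*

For fixed $f$ and $\Sigma=\Sigma_0/n$, the bound (3) is the Wald half-width plus $O(1/n)$. At a singular point of order $j$ it is $O(n^{-j/2})$, which matches Lemma 1.

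**Necessary Inflation.** Let $s_c^2:=c\|\nabla F(Y)\|_\Sigma^2+S_c^2$ be the posterior variance of $G(\theta^*)$, and define
$$
\alpha_c(t):=\sup_{d,\Sigma,f,\theta}\mathbb P_\theta\big(|F(Y)-f(\theta)|>t\,s_c\big).
$$

**Theorem 3.** *For every $t>0$, we have $\alpha_c(t)=1$ if $c<1$, and $\alpha_1(t)\ge1/2$. For every $c>1$,*
$$
\lim_{t\to\infty}\frac{\log\alpha_c(t)}{\log t}=-(c-1).
$$
*Moreover, if $\delta\le1/4$ and $J_c$ is $\delta$-valid for all $(d,\Sigma,f)$, then $c>z^2/16$.*

The lower bounds hold for a product of independently estimated coefficients, where no debiasing is involved. The last claim shows that the inflation in Theorem 1 has the optimal order.

**Heavy Tails and Unknown Covariance.** In the block model, the inflation only needs to be logarithmic in the number of blocks.

**Theorem 4.** *In the block model, let $192\le c\le n/\kappa$. Then*
$$
\mathbb P(f(\theta)\notin J_c)\le\delta+C\sqrt{\frac{\kappa\log n}{n}}+\frac{700(1+z^2)}{c^2}+(K+1)e^{-c/192}.
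$$
*If also $c\ge z^2$, then (3) holds.*

### 3.1 Proof Sketches

By a change of variables, take $\theta=0$ and $\Sigma=I_d$. For a polynomial $g$, an integer $\ell\ge0$ and $b\ge0$, let
$$
N^\ell_b(g,y):=\Big(\sum_{j\ge\ell}\frac{b^j\|\nabla^jg(y)\|^2}{j!}\Big)^{1/2}.
$$

**Lemma 2.** **1)** *For all $a>0$ and all $y,y'$,*
$$
N^\ell_b(g,y')\le e^{\|y'-y\|^2/(2a)}\,N^\ell_{b+a}(g,y).
$$
**2)** *If $p\ge2$ or $p<0$, and $b+p-1\ge0$, then*
$$
\mathbb E\big[N^\ell_b(H_{-1}g,\xi)^p\big]\le N^\ell_{b+p-1}(g,0)^p .
$$

We use the convention $0^p=\infty$ for $p<0$.

**Technical Challenge.** The error of $F(Y)$ is governed by derivatives at $\theta$, while the learner sees derivatives at $Y$. These points are about $\sqrt d$ apart, so part 1 alone would require an inflation of order $d$. General small-ball bounds for polynomials deteriorate with the degree. Part 2 with $p=-\nu$ avoids both losses. For $0<\nu<c-1$ and nonlinear $f$, it gives
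$$
\mathbb P\big(S_c\le\eta\,\varepsilon(c-\nu-1)\big)\le\eta^\nu .
$$

**Sketch of Theorem 1.** The last bound shows that $S_c$ dominates the nonlinear part of the error with high probability. A union bound would add that failure probability to $\delta$. To avoid this, we use part 1 to bound the nonlinear terms by variables that are independent of the linear term, in the spirit of Chen and Shao (2007). The coverage gained just outside the Wald threshold then exceeds the coverage lost inside it.

**Sketch of Theorem 4.** We replace population quantities by empirical ones, one block at a time. The inflated sample variance compensates for the heavy tails of the sample mean. This gives a discrete analogue of the negative moment bound.

## 4 EXAMPLES

The following examples are analytic. We report no simulations.

**Squared Norm.** For $f(\theta)=\|\theta\|^2$ and $\Sigma=I_d/n$, WIP is
$$
\|Y\|^2-\frac dn\ \pm\ \Big(\frac{2z\|Y\|}{\sqrt n}+\frac{c\sqrt{2d}}n\Big).
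$$
At $\theta=0$ its length is of order $\sqrt d/n$, against $d/n$ for projection.

**Deep Linear Networks.** Let $f=u^\top\Theta_k\cdots\Theta_1v$. Suppose that $Y_i$ estimates $\Theta_i$ with independent $\mathcal N(0,\sigma^2)$ errors in every entry. Set $A_0=vv^\top$ and $A_i=Y_iA_{i-1}Y_i^\top+c\sigma^2\operatorname{tr}(A_{i-1})I$. Then
$$
S_c^2=u^\top A_ku-f(Y)^2-c\|\nabla f(Y)\|_\Sigma^2 .
$$
The cost is linear in the depth, and the same $c$ is valid for all depths and widths.

**Covariance Constraints.** For centered Gaussian data $x$, the vector $X=xx^\top$ satisfies (2) with $\kappa=15$, whatever the dimension and the covariance. Theorem 4 thus applies to tetrads and to all minors of a given size. With $c\to\infty$ and $c=o(\sqrt n)$, the tests are asymptotically valid uniformly over all covariance matrices of all dimensions. They are also efficient at each regular point.

**Policy Evaluation.** In a finite-horizon tabular MDP with known rewards, the value of a policy is affine in the transition vector of each stage, state and action. With $n$ simulated transitions from each such triple, (2) holds with $\kappa=1/p_{\min}$, where $p_{\min}$ is the smallest nonzero transition probability. Given $\kappa$, the required inflation is logarithmic in the number of triples.

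## 5 PERSPECTIVES

We showed that finite-sample validity, first-order efficiency and adaptation to singularities are compatible for all polynomial functionals of a Gaussian mean. An inflation of order $\log(1/\delta)$ is sufficient for WIP, and it is necessary.

The constant $175$ is not optimized, and it makes WIP conservative unless the nonlinear terms are small. Pointwise optimality is proved only up to a factor depending on $d$ and $k$, while the dimension-free comparison is a local average. In the block model, the coverage error vanishes only as $c$ and $n$ grow. Exact coverage for bounded data with unknown covariance remains open.

## A OUTLINE

Appendix B proves Lemma 2. Appendices C to F prove Theorems 1 to 4, with Lemma 1 in Appendix D. Appendix G states the auxiliary results.

In the Gaussian model, we may replace $f$ by $x\mapsto f(\theta+\Sigma^{1/2}Ox)-f(\theta)$, for any orthogonal $O$. This preserves the joint law of $F(Y)-f(\theta)$ and the norms $\|\nabla^jF(Y)\|_\Sigma$, $j\ge1$. We call the resulting case, in which $\theta=0$, $\Sigma=I_d$, $f(0)=0$ and $Y=\xi$, the *standard form*.

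## B MOMENT INEQUALITIES

*Proof of Lemma 2.* Let
$$
Q:=N^\ell_b(g,y)^2,\qquad P:=\sum_{j\ge\ell}\frac{b^j\|\nabla^{j+1}g(y)\|^2}{j!}.
$$
Termwise differentiation and the Cauchy–Schwarz inequality give
$$
\partial_bQ\ge P,\qquad\|\nabla_yQ\|^2\le4QP.\tag{4}
$$

**Part 1.** Let $q(t)$ be the value of $Q$ at weight $b+a(1-t)$ and point $y+t(y'-y)$. By (4),
$$
q'\le-aP+2\|y'-y\|\sqrt{qP}\le\frac{\|y'-y\|^2}{a}\,q .
$$
Grönwall's inequality on $[0,1]$ gives the claim.

**Part 2.** For $t\in[0,1]$, let $g_t:=H_{-t}g$ and $b_t:=b+(p-1)(1-t)\ge0$. Evaluate $Q$ and $P$ at $(g_t,b_t,y)$. Fix $\eta>0$ and set $u(t,y):=\eta+Q$.

Let $\mathcal L:=\partial_t+\Delta/2$. Every entry $m$ of $\nabla^jg_t$ satisfies $\mathcal Lm=0$, hence $\mathcal L(m^2)=\|\nabla m\|^2$. It follows that $\mathcal Lu=P-(p-1)\partial_bQ$, and
$$
\mathcal L\big(u^{p/2}\big)=\frac p2\,u^{p/2-1}\Big\{P-(p-1)\partial_bQ+(p-2)\frac{\|\nabla_yQ\|^2}{4u}\Big\}.
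$$
If $p\ge2$, (4) bounds the braces above by $P-(p-1)P+(p-2)P=0$. If $p<0$, it bounds them below by the same quantity. In both cases $\mathcal L(u^{p/2})\le0$.

Since $u\ge\eta$ is a polynomial, all derivatives of $u^{p/2}$ grow at most polynomially. By the heat equation, $t\mapsto\mathbb E\,u(t,\sqrt t\,\xi)^{p/2}$ is therefore non-increasing. Compare $t=1$ with $t=0$ and let $\eta\downarrow0$. ∎

## C VALIDITY

*Proof of Theorem 1.* Work in standard form, and rotate so that $f(x)=wx_1+g(x)$, with $w\ge0$, $g(0)=0$ and $\nabla g(0)=0$. If $g=0$, an error requires $|\xi_1|>z$, and the claim holds. Assume $g\ne0$ and let $R:=H_{-1}g$. Then
$$
F(\xi)=w\xi_1+R(\xi),\qquad S_c=N^2_c(R,\xi),\qquad\varepsilon(b)=N^0_b(g,0)=N^2_b(g,0).
$$
Here the superscripts are values of $\ell$. Note that $\varepsilon(\lambda b)\ge\lambda\varepsilon(b)$ for $\lambda\ge1$. Set $h:=z+2$, $p:=h^2\ge4$ and $\varepsilon:=\varepsilon(3p)>0$.

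**Decoupling.** Write $\xi=(\xi_1,\xi')$ and define
$$
U:=\sup_{|x|\le z+1}\big(|R(x,\xi')|+z\|\nabla R(x,\xi')\|\big),\qquad
V:=\inf_{|x|\le z+1}N^2_c\big(R,(x,\xi')\big),\qquad D:=V-U .
$$
These variables are independent of $\xi_1$. We have $|F|\le w|\xi_1|+|R|$ and $\|\nabla F\|\ge w-\|\nabla R\|$. Hence
$$
0\notin J_c\ \text{ and }\ |\xi_1|\le z+1\quad\Longrightarrow\quad w(|\xi_1|-z)>D.\tag{5}
$$

**Controlling $D$.** Since $z^2\le p$, we have $|R|+z\|\nabla R\|\le\sqrt2\,N^0_p(R,\cdot)$. On the event $\{|\xi_1|\le1\}$, every $x$ with $|x|\le z+1$ is within $h$ of $\xi_1$. On this event, part 1 of Lemma 2 with $a=p$ gives
$$
U\le\sqrt{2e}\,N^0_{2p}(R,\xi),\qquad V\ge e^{-1/2}N^2_{c-p}(R,\xi).
$$
The event has probability at least $1/2$ and is independent of $(U,V)$. Apply part 2 with the exponents $p$ and $-p$. Since $c-2p-1\ge57\cdot3p$, we obtain
$$
\mathbb EU^p\le2\big(\sqrt{2e}\,\varepsilon\big)^p,\qquad
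\mathbb EV^{-p}\le2e^{p/2}\varepsilon(c-2p-1)^{-p}\le2\Big(\frac{\sqrt e}{57\,\varepsilon}\Big)^p .
$$
Let $u:=e\sqrt{2e}\,\varepsilon$. As $2\sqrt2\,e^3<57$, both $\mathbb E(U/u)^p$ and $\mathbb E(2u/V)^p$ are at most $2e^{-p}$.

The event $\{D<u\}$ requires $U>u$ or $V<2u$. Also, the negative part of $D$ satisfies $D_-\le U\mathbf 1\{U>u\}+u\mathbf 1\{V<2u\}$. Therefore
$$
\mathbb P(D<u)\le4e^{-p}\le\tfrac12,\qquad\mathbb ED_-\le4ue^{-p}.\tag{6}
$$

**Comparing Gain and Loss.** Since $\mathbb P(|\xi_1|>z)=\delta$, (5) gives $\mathbb P(0\notin J_c)\le\delta-\mathrm{Gain}+\mathrm{Loss}$, where
$$
\mathrm{Gain}:=\mathbb P\big(z<|\xi_1|\le z+1,\ w(|\xi_1|-z)\le D\big),\qquad
\mathrm{Loss}:=\mathbb P\big(|\xi_1|\le z,\ w(z-|\xi_1|)<-D\big).
$$
Let $m:=\min\{1,u/w\}$, reading division by $w=0$ as $+\infty$. By independence and (6),
$$
\mathrm{Gain}\ge\mathbb P(D\ge u)\,\mathbb P(z<|\xi_1|\le z+m)\ge\varphi(z+1)\,m .
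$$
Given $\xi'$, the values of $\xi_1$ counted in the loss form an empty set if $D\ge0$. Otherwise they form a set of length at most $2\min\{z,D_-/w\}$. By (6),
$$
\mathrm{Loss}\le2\varphi(0)\min\{z\,\mathbb P(D<0),\ \mathbb ED_-/w\}\le8\varphi(0)\,h\,e^{-h^2}m .
$$
It remains to check that $8he^{-h^2}\le e^{-(h-1)^2/2}$ for $h\ge2$. This holds at $h=2$, and $h^2-(h-1)^2/2-\log(8h)$ is increasing for $h\ge2$. Thus $\mathrm{Loss}\le\mathrm{Gain}$. ∎

## D EXPECTED LENGTH

*Proof of Lemma 1.* Let $\theta'=\theta+\Sigma^{1/2}x$ with $\|x\|\le r$. The event $\{f(\theta')\notin J\}$ has probability at most $\delta$ under $\theta'$. By the Neyman–Pearson lemma, its probability under $\theta$ is at most $\Phi(\Phi^{-1}(\delta)+r)=1/2$. Under $\theta$, the interval thus contains both $f(\theta)$ and $f(\theta')$ with probability at least $1/2-\delta\ge1/4$. ∎

*Proof of Theorem 2.* Applying (1) with $t=1$ to the entries of the whitened tensor $\nabla^jf$ gives
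$$
\mathbb E_\theta\frac{\|\nabla^jF(Y)\|_\Sigma^2}{j!}=\sum_{m\ge j}\binom mjw_m.\tag{7}
$$
Hence $\mathbb E_\theta S_c^2\le\varepsilon(1+c)^2$. Since $z^2m\le cm\le(1+c)^m$, we also have
$$
z^2\,\mathbb E_\theta\|\nabla F(Y)\|_\Sigma^2\le z^2w_1+\varepsilon(1+c)^2 .
$$
Jensen's inequality yields (3). In particular,
$$
\mathbb E_\theta|J_c|\le6\Big(\sum_{j\ge1}(1+c)^jw_j\Big)^{1/2}.\tag{8}
$$

**Part 1.** Consider the polynomials of degree at most $k$ in $d$ variables that vanish at $0$. All norms on this space are equivalent. Applying this to $x\mapsto f(\theta+r\Sigma^{1/2}x)-f(\theta)$, Lemma 1 gives
$$
C_{d,k}\,\mathbb E_\theta|J|\ge\Big(\sum_{j\ge1}r^{2j}w_j\Big)^{1/2}.
$$
By Lemma 7, $1+c\le Cr^2$. We conclude with (8).

**Part 2.** Let $v_m$ be the variance of the degree-$m$ Hermite component of $f(\theta)$ under $\theta\sim\mathcal N(\theta_0,\Sigma)$, and let $v:=\sum_{m=1}^kv_m$. Differentiating the Hermite expansion gives $\mathbb Ew_j=\sum_m\binom mjv_m\le\binom kjv$ for $j\ge1$. By (8),
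$$
\mathbb E|J_c|\le6(2+c)^{k/2}\sqrt v .
$$
We may assume $v>0$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$. Then $J$ contains both $f(\theta)$ and $f(\theta')$ with probability at least $1-2\delta\ge1/2$.

The pair $(\theta,\theta')$ is Gaussian with cross-covariance $\Sigma/2$, so
$$
\mathbb E(f(\theta)-f(\theta'))^2=2\sum_{m\ge1}(1-2^{-m})v_m\ge v .
$$
By Lemma 6, $|f(\theta)-f(\theta')|\ge\sqrt v/C_k$ with probability at least $3/4$. Hence $\mathbb E|J|\ge\sqrt v/(4C_k)$. Finally, $2+c\le C\log(1/\delta)$. ∎

## E NECESSARY INFLATION

*Proof of Theorem 3.*

**Lower Bounds.** Fix $\rho>0$. Take $f(\theta)=\prod_{i=1}^d\theta_i$, $\theta=(1,\dots,1)$ and $\Sigma=(\rho^2/d)I_d$. Then $F=G=f$, and
$$
F(Y)^2+s_c^2=\prod_{i=1}^d\Big(1+\frac{2\rho\xi_i}{\sqrt d}+\frac{\rho^2(\xi_i^2+c)}d\Big)=:\Pi_d^2,\qquad \Pi_d>0 .
$$
Expanding the logarithm to second order and using the law of large numbers gives, as $d\to\infty$,
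$$
\log\Pi_d=\frac\rho{\sqrt d}\sum_{i=1}^d\xi_i+\frac{(c-1)\rho^2}2+o_{\mathbb P}(1).
$$
If $\Pi_d<1/(1+t)$, then $|F(Y)-1|\ge1-\Pi_d>t\Pi_d\ge ts_c$. Therefore
$$
\alpha_c(t)\ge\Phi\Big(-\frac{\log(1+t)}\rho-\frac{(c-1)\rho}2\Big).
$$
Letting $\rho\to\infty$ proves the claims for $c\le1$. For $c>1$, optimizing over $\rho$ gives
$$
\alpha_c(t)\ge\Phi\Big(-\sqrt{2(c-1)\log(1+t)}\Big)=t^{-(c-1)+o(1)}.\tag{9}
$$

Next, let $x:=z/\sqrt c$, so that $W_c\le(1+x)s_c$. Validity of $J_c$ for all problems implies $\alpha_c(1+x)\le\delta\le1/4$, and hence $c>1$. Then (9) and Lemma 7 give $2c\log(2+x)\ge r^2\ge z^2/4$. Thus $x^2\le8\log(2+x)$, which forces $x<4$.

**Upper Bound.** Let $c>1$ and work in standard form with $f$ non-constant. Then $\mathbb EG(\theta^*)=0$ and $\sigma:=\mathbb E|G(\theta^*)|>0$. We split the event $\{|F|>ts_c\}$ in two.

*Case $|F|\ge4\sigma$.* The set $A:=\{x:|G(x)|\le2\sigma\}$ satisfies $\mathbb P(\theta^*\in A)\ge1/2$. In this case, $\theta^*\in A$ implies $|G(\theta^*)-F|\ge|F|/2$. By Chebyshev's inequality,
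$$
\mathbb P(\theta^*\in A\mid Y)\le4/t^2\le(4/t)^2\,\mathbb P(\theta^*\in A)^2 .
$$
By Lemma 5 with $\psi=\mathbf 1_A$, this has probability at most $(4/t)^{c-1}$.

*Case $|F|<4\sigma$.* Here $s_c<4\sigma/t$. Take an integer $m$ large enough that
$$
c_m:=(1+c)\cos\frac{\pi}{2m}-1>1 .
$$
Draw $Z\mid Y\sim\mathcal N(Y,c_mI_d)$. Then draw $\theta^*$ and $\theta^{**}$ independently from $\mathcal N(Z,(c-c_m)I_d)$. Let $\psi(Z)$ be the standard deviation of $G(\theta^*)$ given $Z$. By the law of total variance, $s_c^2\ge\mathbb E[\psi(Z)^2\mid Y]$.

We bound $\mathbb E\psi(Z)$ from below with the rotation argument of Kindler and O'Donnell (2012). Let $\tilde\theta$ be an independent copy of $\theta^*$, and consider
$$
\cos\Big(\frac{i\pi}{2m}\Big)\theta^*+\sin\Big(\frac{i\pi}{2m}\Big)\tilde\theta,\qquad i=0,\dots,m .
$$
Each consecutive pair has the law of $(\theta^*,\theta^{**})$. By Jensen's inequality and the triangle inequality,
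$$
\sigma\le\mathbb E|G(\theta^*)-G(\tilde\theta)|\le m\,\mathbb E|G(\theta^*)-G(\theta^{**})|\le2m\,\mathbb E\psi(Z).
$$
This case therefore requires $\mathbb E[\psi(Z)^2\mid Y]\le(8m/t)^2(\mathbb E\psi(Z))^2$. By Lemma 5, it has probability at most $(8m/t)^{c_m-1}$.

We have shown that $\alpha_c(t)\le(4/t)^{c-1}+(8m/t)^{c_m-1}$. Letting $t\to\infty$ and then $m\to\infty$ gives the exponent in (9). ∎

## F UNKNOWN DISTRIBUTIONS

For $A\subseteq\{1,\dots,K\}$, let $\partial_Af(y)$ be the tensor obtained by differentiating once in each block of $A$. It does not depend on the blocks in $A$, and it is affine in each other block. For a block-diagonal positive semi-definite $\Gamma=\operatorname{diag}(\Gamma_i)$, let $\|\partial_Af(y)\|_\Gamma$ be its Frobenius norm after applying $\Gamma_i^{1/2}$ along each mode $i\in A$. The square of this norm is linear in each such $\Gamma_i$, and
$$
\frac{\|\nabla^jf(y)\|_\Gamma^2}{j!}=\sum_{|A|=j}\|\partial_Af(y)\|_\Gamma^2 .
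$$
Expanding $\partial_Af(Y)$ around $\theta$ gives orthogonal terms indexed by the sets $A'\supseteq A$. The matrices $\widehat\Sigma_i$, $i\in A$, are unbiased, mutually independent, and independent of $\partial_Af(Y)$. Hence
$$
\mathbb E\|\partial_Af(Y)-\partial_Af(\theta)\|^2_{\widehat\Sigma}=\sum_{A'\supsetneq A}\|\partial_{A'}f(\theta)\|_\Sigma^2.\tag{10}
$$
Without the centering, the sum also includes $A'=A$. Summing over $|A|=j$ gives (7) with $\widehat\Sigma$ on the left, and (3) follows as before.

**Lemma 3.** *For a matrix $B$, let $\tau:=\operatorname{tr}(B\Sigma_iB^\top)$ and $\hat\tau:=\operatorname{tr}(B\widehat\Sigma_iB^\top)$. For all $\lambda\ge0$,*
$$
\mathbb Ee^{-\lambda\hat\tau}\le\exp\big(-\lambda\tau+3\kappa\lambda^2\tau^2/n\big).
$$

*Proof.* The variable $\hat\tau$ is a U-statistic with kernel $\psi=\|B(X-X')\|^2/2\ge0$, and $\mathbb E\psi=\tau$. By (2), each row $u$ of $B$ satisfies $\mathbb E\langle u,X-X'\rangle^4\le8\kappa(u^\top\Sigma_iu)^2$. Minkowski's inequality gives $\mathbb E\psi^2\le2\kappa\tau^2$.

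Let $m:=\lfloor n/2\rfloor\ge n/3$. Following Hoeffding (1963), write $\hat\tau$ as an average of means of $m$ independent copies of $\psi$. Jensen's inequality gives $\mathbb Ee^{-\lambda\hat\tau}\le(\mathbb Ee^{-\lambda\psi/m})^m$. We conclude with $e^{-x}\le1-x+x^2/2$ for $x\ge0$. ∎

**Lemma 4.** *If $192\le c\le n/\kappa$, then $\mathbb P\big(S_c^2<\varepsilon(c/8)^2/e\big)\le(K+1)e^{-c/192}$.*

*Proof.* Let $Q_i:=\sum_{|A|\ge2}\|\partial_Af(y)\|_\Gamma^2$, evaluated at
$$
(y_l,\Gamma_l)=\big(Y_l,\ c\widehat\Sigma_l/n\big)\ \text{ for }l\le i,\qquad(y_l,\Gamma_l)=\big(\theta_l,\ c\Sigma_l/(8n)\big)\ \text{ for }l>i .
$$
Then $Q_0=\varepsilon(c/8)^2$ and $Q_K=S_c^2$. We may assume $Q_0>0$. Let $x_i:=Q_i/Q_{i-1}-1$, with $x_i:=0$ if $Q_{i-1}=0$. With $\Lambda:=c/48$, we first show that
$$
\mathbb E\big[e^{-\Lambda x_i}\mid\text{samples }1,\dots,i-1\big]\le1.\tag{11}
$$

**One Block.** Condition on the earlier samples and suppose $Q_{i-1}>0$. As a function of $(y_i,\Gamma_i)$, the sum divided by $Q_{i-1}$ has the form
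$$
\|a+B(y_i-\theta_i)\|^2+\operatorname{tr}(\tilde B\Gamma_i\tilde B^\top).
$$
The first term collects the sets that exclude $i$, and the second collects those that contain $i$. The rows of $B$ come from $\partial_{A\cup\{i\}}f$ with $i\notin A$ and $|A|\ge2$, so they form a subset of the rows of $\tilde B$. Define $\tau$ and $\hat\tau$ from $\tilde B$ as in Lemma 3. The normalization gives $\|a\|^2+c\tau/(8n)=1$.

Let $g_l:=\langle a/\|a\|,B(X_{i,l}-\theta_i)\rangle$, with $g_l:=0$ if $a=0$, and let $\bar g$ be the average of $g_1,\dots,g_n$. Then
$$
\mathbb Eg_l=0,\qquad\mathbb Eg_l^2\le\tau,\qquad\|a+B(Y_i-\theta_i)\|^2\ge(\|a\|+\bar g)^2,\qquad\bar g^2+\hat\tau\ge\frac1n\sum_lg_l^2 .
$$
Since $c/(2n)\le1$, these inequalities give
$$
x_i\ge T+\frac{c\hat\tau}{2n}-\frac{c\tau}{8n},\qquad T:=\frac1n\sum_{l=1}^n\Big(2\|a\|g_l+\frac{c\,g_l^2}{2n}\Big).
$$
Set $u_l:=-4\Lambda\|a\|g_l/n$. As $\Lambda\le c/8$ and $\|a\|\le1$, we have $-2\Lambda T\le\sum_l(u_l-u_l^2/2)$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$, valid for all real $u$, yields
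$$
\mathbb Ee^{-2\Lambda T}\le e^{8\Lambda^2\tau/n}.
$$
Now apply Lemma 3 with $\lambda=\Lambda c/n$. Since $c\tau/n\le8$ and $\kappa/n\le1/c$, we have $3\kappa\lambda\tau/n\le24\Lambda/c=1/2$. Hence $\mathbb Ee^{-\Lambda c\hat\tau/n}\le e^{-\Lambda c\tau/(2n)}$. By the Cauchy–Schwarz inequality,
$$
\mathbb Ee^{-\Lambda x_i}\le\exp\Big\{\frac{\Lambda\tau}n\Big(\frac c8+4\Lambda-\frac c4\Big)\Big\}\le1,
$$
which proves (11).

**All Blocks.** Let $q:=\Lambda/4$, so that $2(q+1)\le\Lambda$. For $x\ge-1/2$,
$$
(1+x)^{-q}\le1+\frac q\Lambda\big(e^{-\Lambda x}-1\big).
$$
Indeed, the right side minus the left side vanishes at $0$. Its derivative $q[(1+x)^{-q-1}-e^{-\Lambda x}]$ is nonpositive on $[-1/2,0]$ and nonnegative on $[0,\infty)$.

The right side is positive for every $x$. By (11), the product $\prod_i(1+x_i)^{-q}\mathbf 1\{x_i\ge-1/2\}$ therefore has expectation at most $1$. If $Q_K<Q_0/e$, then either this product exceeds $e^q$, or some $x_i<-1/2$. By Markov's inequality and (11), the total probability is at most $e^{-q}+Ke^{-\Lambda/2}\le(K+1)e^{-c/192}$. ∎

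*Proof of Theorem 4.* Let
$$
L:=\langle\nabla f(\theta),Y-\theta\rangle,\qquad R:=f(Y)-f(\theta)-L,\qquad
\hat w:=\|\nabla f(\theta)\|_{\widehat\Sigma},\qquad E:=\|\nabla f(Y)-\nabla f(\theta)\|_{\widehat\Sigma}.
$$
If $f(\theta)\notin J_c$, then $|R|+zE>S_c$ or $|L|>z\hat w$.

For the first event, let $b:=c/8\ge2$, so that $j\le2b^{j-2}$ for $j\ge2$. By (10),
$$
\mathbb E(|R|+zE)^2\le2\sum_{j\ge2}(1+z^2j)w_j\le\frac{2(1+2z^2)}{b^2}\,\varepsilon(b)^2 .
$$
If $\varepsilon(b)=0$, the event has probability zero. Otherwise, Markov's inequality at the level $\varepsilon(b)^2/e$ and Lemma 4 bound its probability by $700(1+z^2)/c^2+(K+1)e^{-c/192}$.

For the second event, we may assume $w_1>0$ and $\eta:=\sqrt{6\kappa\log n/n}\le1/2$. Applying Lemma 3 to each block gives $\mathbb Ee^{-\lambda\hat w^2}\le\exp(-\lambda w_1+3\kappa\lambda^2w_1^2/n)$. Therefore
$$
\mathbb P\big(\hat w^2\le(1-\eta)w_1\big)\le e^{-n\eta^2/(12\kappa)}=n^{-1/2}.
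$$
The variable $L$ is a sum of independent centered terms with total variance $w_1$. By (2), their third absolute moments sum to at most $\sqrt{\kappa/n}\,w_1^{3/2}$. The Berry–Esseen theorem gives
$$
\mathbb P(|L|>z\hat w)\le2\Phi\big(-z\sqrt{1-\eta}\big)+C\sqrt{\kappa/n}+n^{-1/2}.
$$
The first term is at most $\delta+2\eta z\varphi(z/2)\le\delta+C\eta$, which completes the proof. ∎

## G TECHNICALITIES

Borell's (1982) inequality is the following. Let $(\xi,\zeta)$ be jointly Gaussian with standard marginals and cross-covariance $\rho I_d$, where $\rho\ge0$. Let $p'<p<1$ satisfy $\rho^2\le(1-p)/(1-p')$. Then every measurable $g\ge0$ satisfies $\|\mathbb E[g(\zeta)\mid\xi]\|_{p'}\ge\|g(\zeta)\|_p$.

**Lemma 5.** *Let $Y\sim\mathcal N(0,I_d)$ and $Z\mid Y\sim\mathcal N(Y,bI_d)$, with $b>1$. If $\psi\ge0$ and $0<\mathbb E\psi(Z)<\infty$, then for all $\eta>0$,*
$$
\mathbb P\big(\mathbb E[\psi(Z)^2\mid Y]\le\eta^2(\mathbb E\psi(Z))^2\big)\le\eta^{b-1}.
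$$

*Proof.* Apply Borell's inequality to $\psi(Z)^2$, with $\rho^2=1/(1+b)$, $p=1/2$ and $p'=-(b-1)/2$. Then use Markov's inequality. ∎

**Lemma 6** (Carbery and Wright, 2001). *If $g$ is a nonzero polynomial of degree at most $k$, then for all $\eta>0$,*
$$
\mathbb P\big(|g(\xi)|\le\eta\,(\mathbb Eg(\xi)^2)^{1/2}\big)\le Ck\,\eta^{1/k}.
$$

**Lemma 7.** *If $\delta\le1/4$ and $r=\Phi^{-1}(1-\delta)$, then $r\ge2/3$ and $z\le2r$.*

*Proof.* At $\delta=1/4$ we have $r=0.674\ldots$ and $z=1.150\ldots$, so both claims hold. Both $r$ and $z$ increase as $\delta$ decreases. The second claim is equivalent to $\Phi(-z/2)/\Phi(-z)\ge2$. This ratio increases with $z$, because the Gaussian hazard rate is increasing. ∎
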